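# Approximate Entropy Reducts: A Short Proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ślęzak proved that five optimization problems for approximate entropy reducts are NP-hard for every fixed threshold $\varepsilon\in[0,1)$. We obtain all five results from one reduction of the minimum dominating set problem. The data table is a labeled neighborhood matrix of the input graph, padded with isolated vertices. It does not depend on $\varepsilon$, and it works whenever the input graph has more than $(1-\varepsilon)^{-2}$ vertices. No intermediate hardness result is needed.

## 1. Introduction

In the theory of *rough sets* [5], a *reduct* is an irreducible subset of attributes which retains the information stored in a data table. Finding a smallest reduct is NP-hard [6]. For noisy data it is natural to tolerate some loss of information. The *Approximate Entropy Reduction Principle* of Ślęzak [8] bounds this loss in terms of entropy and asks for the simplest model within the bound. The main result of [8] is that five versions of this task are NP-hard for every fixed threshold $\varepsilon\in[0,1)$.

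The difficulty lies in the threshold being fixed. If it is part of the input, one can set it to zero and return to exact reduction, as in [4]. Related work on other criteria of approximation can be found in [3, 9]. For the five entropy problems, the simplest earlier proof we know of is that of [8].

That proof has two stages. First, two problems about dominating a fraction $1-\alpha$ of a graph are shown to be NP-hard, by adding exactly $\lfloor n\alpha/(1-\alpha)\rfloor$ isolated vertices to an $n$-vertex graph (cf. [7]). Then each vertex is replaced with a block of $r(\varepsilon)$ objects, which makes conditional entropy proportional to the number of undominated vertices. Finally, $\alpha$ is matched to $\varepsilon$ and $r(\varepsilon)$ by a ratio of logarithms.

We remove the intermediate problems, the blocks and the matching of parameters, by means of two observations.

- We need not know how many vertices the threshold allows to remain undominated. It suffices that there are *at least* that many isolated vertices.
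- If all undominated vertices fall into *one* indiscernibility class, then leaving half of the graph undominated costs a number of bits that grows with the graph. Hence doubling the number of vertices is sufficient padding for any fixed $\varepsilon$, once the graph is large.

Several ingredients are borrowed. Padding with isolated vertices, completing a subset with the vertices it fails to dominate, giving each object its own decision, and comparing costs through the number of dominated vertices all occur in [8]. Attributes which label covered objects by their own indices and give a common value to the uncovered ones are part of the set cover reduction of Mandros, Boley and Vreeken [2], designed for a different objective.

Section 2 collects the definitions concerning entropy and reducts. Section 3 states the five problems and proves them NP-hard. Its last subsection shows that the same argument gives the other four hardness theorems of [8].

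## 2. Reducts in terms of entropy

### 2.1. Entropy in data

An *information system* $\mathbb A=(U,A)$ consists of a finite nonempty set $U$ of *objects* and a finite set $A$ of *attributes*, each of which assigns a value to every object. A *decision system* $(U,A\cup\{d\})$ has one more attribute $d\notin A$, the *decision*. It is *consistent* if objects which agree on $A$ also agree on $d$.

A set $B$ of attributes partitions $U$ into *indiscernibility classes* of objects which agree on all of $B$. We denote this partition by $U/B$. Its size $|U/B|$, written $|V_B^U|$ in [8], measures the number of rules induced by $B$. *Entropy* and *conditional entropy* are given by

$$H(B)=\sum_{X\in U/B}\frac{|X|}{|U|}\log\frac{|U|}{|X|},\qquad H(C/B)=H(B\cup C)-H(B).\tag{1}$$

Logarithms are binary, $0\log 0=0$, and we write $d$ for $\{d\}$.

### 2.2. Approximate entropy reducts

For a real $\varepsilon\in[0,1)$, put $t=-\log(1-\varepsilon)\ge0$.

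**Definition 2.1.** ([8]) An *$(H,\varepsilon)$-approximate $\mu$-decision reduct* of a decision system is an inclusion-minimal $B\subseteq A$ such that

$$H(d/B)-H(d/A)\le t.\tag{2}$$

An *$(H,\varepsilon)$-approximate information reduct* of an information system is an inclusion-minimal $B\subseteq A$ such that

$$H(A)-H(B)\le t.\tag{3}$$

## 3. Complexity of the approximate reduction

### 3.1. Optimization problems

**Definition 3.1.** ([8]) Fix $\varepsilon\in[0,1)$. Each row below defines a problem. Given a system, consider the subsets $B\subseteq A$ satisfying the constraint, keep those of least cost, and return one of them with the fewest elements.

| Problem | Goal | Constraint | Cost | Result in [8] |
|---|---|---|---|---|
| MHεDRP | smallest decision reduct | (2) | $0$ | Theorem 5.4 |
| MHεIRP | smallest information reduct | (3) | $0$ | Theorem 5.5 |
| SeHεDRP | best sensitivity | (2) | $H(B/d)$ | Theorem 5.6 |
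| StHεDRP | best strength | (2) | $H(B)$ | Theorem 5.8 |
| MRHεDRP | fewest rules | (2) | $\lvert U/B\rvert$ | Theorem 5.9 |

Removing attributes only merges classes, so it cannot increase any of these costs. Thus every solution is a reduct, and the solutions are exactly the smallest reducts of least cost, as required in [8].

Let $\mathcal G=(A,E)$ be an undirected graph. A subset $B\subseteq A$ *dominates* its own elements and their neighbors. We write $Z(B)$ for the set of vertices not dominated by $B$, and put $z(B)=|Z(B)|$. If $z(B)=0$, then $B$ is a *dominating set*. The only hardness result we assume is that finding a dominating set of minimum cardinality in a given graph is NP-hard [1, problem GT2].

### 3.2. Graphs as decision systems

Given $\mathcal G=(A,E)$ with $A=\{a_1,\dots,a_N\}$, we define the decision system $\mathbb A_{\mathcal G}=(U,A\cup\{d\})$ on $U=\{u_1,\dots,u_N\}$ by

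$$d(u_i)=i,\qquad a_j(u_i)=\begin{cases}i&\text{if } i=j \text{ or } \{a_i,a_j\}\in E,\\ 0&\text{otherwise.}\end{cases}\tag{4}$$

It is consistent, because $u_i$ is the only object with value $i$ on $a_i$. For MHεIRP we omit the column $d$. Figure 1 gives an example.

**Proposition 3.1.** Let $B\subseteq A$ and $z=z(B)$. In $\mathbb A_{\mathcal G}$ we have

$$H(B)=\log N-\frac{z\log z}{N},\qquad H(B/d)=0,\qquad |U/B|=\min\{N,\,N-z+1\},\tag{5}$$

and each of the constraints (2) and (3) is equivalent to

$$z\log z\le Nt.\tag{6}$$

**Proof:**
If $B$ dominates $a_i$, then some attribute in $B$ takes the value $i$ on $u_i$ and on no other object. If not, all attributes in $B$ vanish on $u_i$. So $U/B$ consists of $N-z$ singletons and, when $z>0$, one further class of size $z$. This gives $H(B)$ and $|U/B|$.

Since $d$ is injective, $H(B\cup\{d\})=H(d)=\log N$. Hence $H(B/d)=0$ and $H(d/B)=(z\log z)/N$. As $z(A)=0$, the left sides of (2) and (3) both equal $(z\log z)/N$. □

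| $U$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ | $a_6$ | $a_7$ | $a_8$ | $d$ |
|---|---|---|---|---|---|---|---|---|---|
| $u_1$ | 1 | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 1 |
| $u_2$ | 2 | 2 | 2 | 0 | 0 | 0 | 0 | 0 | 2 |
| $u_3$ | 0 | 3 | 3 | 3 | 0 | 0 | 0 | 0 | 3 |
| $u_4$ | 0 | 0 | 4 | 4 | 0 | 0 | 0 | 0 | 4 |
| $u_5$ | 0 | 0 | 0 | 0 | 5 | 0 | 0 | 0 | 5 |
| $u_6$ | 0 | 0 | 0 | 0 | 0 | 6 | 0 | 0 | 6 |
| $u_7$ | 0 | 0 | 0 | 0 | 0 | 0 | 7 | 0 | 7 |
| $u_8$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 8 | 8 |

*Figure 1. The system $\mathbb A_{\mathcal G}$ for the path $a_1a_2a_3a_4$ with four isolated vertices added. For $\varepsilon=0.4$, condition (6) reads $z\le3$. The subset $B=\{a_2,a_5,a_6\}$, with $Z(B)=\{a_4,a_7,a_8\}$, solves all five problems.*

### 3.3. Minimal and optimal approximate entropy reducts

**Proposition 3.2.** Let $m\ge0$ be an integer, let $\mathcal G=(A,E)$ have at least $m$ isolated vertices, and let $f$ be a non-increasing function on $\{0,\dots,m\}$. Among the subsets $B\subseteq A$ with $z(B)\le m$, choose one which minimizes $f(z(B))$ and, subject to that, $|B|$. Then $B\cup Z(B)$ is a minimum dominating set of $\mathcal G$.

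**Proof:**
Let $D$ be a minimum dominating set. It contains every isolated vertex. Delete $m$ isolated vertices from $D$ and call the result $C$. Exactly the deleted vertices become undominated, so $z(C)=m$ and $C$ attains the least value of $f$. The choice of $B$ therefore gives $|B|\le|C|=|D|-m$. The set $B\cup Z(B)$ is dominating and has at most $|B|+m\le|D|$ elements. □

**Theorem 3.1.** (cf. [8]) For every fixed real $\varepsilon\in[0,1)$, the problems MHεDRP, MHεIRP, SeHεDRP, StHεDRP and MRHεDRP are NP-hard. The four problems on decision systems remain NP-hard for consistent systems.

**Proof:**
Suppose we want a minimum dominating set of a graph $\mathcal G_0$ with $n$ vertices. Graphs of bounded size can be handled by exhaustive search, so assume $n>(1-\varepsilon)^{-2}$, that is, $\log n>2t$. Form $\mathcal G$ by adding $n$ isolated vertices to $\mathcal G_0$, so that $N=2n$. Let $B$ solve any one of the five problems for $\mathbb A_{\mathcal G}$.

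The function $z\log z$ is non-decreasing on the non-negative integers. Inequality (6) holds for $z=0$, and it fails for $z=n$ because $n\log n>2nt$. Hence the constraint says precisely that $z(B)\le m$, for some integer $0\le m<n$. By (5), the cost is a non-increasing function of $z(B)$.

By Proposition 3.2, $B\cup Z(B)$ is a minimum dominating set of $\mathcal G$. Removing the $n$ added vertices from it leaves a minimum dominating set of $\mathcal G_0$. Both building $\mathbb A_{\mathcal G}$ and recovering this set from $B$ take polynomial time. □

The reduction never computes $m$ or any logarithm. It depends on $\varepsilon$ only through one integer constant, the size below which exhaustive search is used. In particular, $\varepsilon$ need not be rational or even computable.

### 3.4. Related problems

Four more hardness theorems appear in [8]. Its Theorem 5.1 concerns MRHεDRP for $\varepsilon=0$ and consistent systems, so it is contained in Theorem 3.1. Its Theorems 5.2, 5.7 and 5.3 are, in this order, the three parts of the next statement. We did not use them above, but they follow in the same way.

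Let $Disc(d/B)$ be the number of ordered pairs of objects which differ both on $d$ and on some attribute in $B$.

**Theorem 3.2.** (cf. [7, 8]) For every fixed real $\varepsilon\in[0,1)$, it is NP-hard to find:

1. in a graph with $N$ vertices, a smallest subset $B$ with $z(B)\le\varepsilon N$;
2. among the subsets with $z(B)\le\varepsilon N$, a smallest one of those which dominate the fewest vertices;
3. in a decision system, a smallest $B\subseteq A$ with $Disc(d/B)\ge(1-\varepsilon)Disc(d/A)$.

**Proof:**
Fix an integer $K\ge1$ with $(K/(K+1))^2\ge\varepsilon$. Given $\mathcal G_0$ with $n\ge1$ vertices, form $\mathcal G$ by adding $p=Kn$ isolated vertices. Then $N=n+p$ satisfies $p^2\ge\varepsilon N^2$.

We use $\mathcal G$ in parts 1 and 2, and $\mathbb A_{\mathcal G}$ in part 3. The partition found in the proof of Proposition 3.1 gives $Disc(d/B)=N(N-1)-z(z-1)$, where $z=z(B)$. So the constraint in part 3 reads $z(z-1)\le\varepsilon N(N-1)$.

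All three constraints hold for $z=0$. They fail for $z>p$, since then $z>p^2/N\ge\varepsilon N$ and $z(z-1)>p^2\ge\varepsilon N^2$. By monotonicity, each has the form $z(B)\le m$ with $0\le m\le p$. Apply Proposition 3.2 with $f=0$ in parts 1 and 3, and with $f(z)=N-z$ in part 2. As before, removing the added vertices from $B\cup Z(B)$ gives a minimum dominating set of $\mathcal G_0$. □

## 4. Conclusions

The hardness of the five entropy reduction problems, for every fixed $\varepsilon\in[0,1)$, follows from one entropy calculation (Proposition 3.1) and one comparison with a minimum dominating set (Proposition 3.2). The statements of Theorems 3.1 and 3.2 are known from [8]. Our contribution is the common proof, in which a bound on the number of undominated vertices replaces its exact calibration.
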